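\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Generative Plug and Play Without Training:\\ Posterior Sampling with an Unknown Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative Plug-and-Play (GPnP) \cite{BB} draws samples for an inverse problem by alternating a denoiser with a data-fitting step and adding noise after each. Its theory assumes the MMSE denoiser of the true prior. Yet the method was demonstrated with BM3D, which is never trained and relies on repeated patches in its input. Inside GPnP that input is the sampler's own guess, so such a denoiser might simply reinforce its own errors.

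We prove that a training-free patch denoiser can instead lead GPnP to the true posterior. The denoiser fits a mixture model to the tiles of its input, has no memory, and never sees the measurements. For local forward models, GPnP with this denoiser finds a nearly maximum likelihood prior and approximately samples its posterior. It does so from any starting image, in a number of iterations that does not depend on the image size. For sparse interpolation from one noisy image, every local posterior expectation, including the mean and variance maps, converges to its Bayes value under every stationary image model. For deblurring, the sample and the data converge locally to their true joint law. No log-concavity, spatial mixing, or high-noise assumption is needed. The bounds are exponential in the tile size.
\end{abstract}

\noindent\textbf{Keywords:} Plug and Play, posterior sampling, empirical Bayes, universal denoising

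\section{Introduction}

Many imaging systems are built to look at objects of which no clean images exist. A microscopist may have one sparsely sampled scan of a new material, and may need both an image and a measure of how far it can be trusted. A posterior distribution provides both, but it requires a prior, and there is nothing on which to train one.

Plug-and-Play (PnP) lets a denoiser take the place of the prior \cite{PnP}. Bouman and Buzzard extended this idea to sampling with Generative PnP (GPnP) \cite{BB}, whose exact form is a split Gibbs sampler \cite{Vono}. There are now many convergence results for this and related samplers \cite{Laumont,XuChi,Xun,Jiao}. To conclude that the output follows the true posterior, they assume that the denoiser is close to the MMSE denoiser of the true prior.

However, the experiments in \cite{BB} use BM3D \cite{BM3D}, which has never seen the prior. For plain denoising, there is a classical explanation of why training-free methods work: a large noisy image contains enough patches to estimate its own statistics. This idea underlies empirical Bayes estimation \cite{Robbins,JiangZhang}, universal denoising \cite{DUDE}, and the consistency of non-local means \cite{NLM}. But the explanation requires the input to be the true image plus noise. In sparse interpolation most pixels are never measured, and the patches that the denoiser sees are largely of its own making.

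In this paper, we show that this feedback can be harmless. We analyze the GPnP iteration of \cite{BB}, with its finite step size, for a nonparametric patch denoiser that is fitted anew to its input at every call. Our main theorem holds for every data vector and every starting image. Up to a term that measures how strongly the forward model couples different tiles, it shows that the fitted prior approaches the \emph{global} maximum of the likelihood of the data, and that the iterate approaches the posterior for that prior. We deduce that GPnP is a universal posterior sampler for sparse interpolation, and we prove a weaker form of universality for deblurring.

The closest earlier work is that of Fan, Guan, Shen, and Wu \cite{Fan}, who couple Langevin dynamics to a gradient flow for an unknown i.i.d.\ prior. They allow dense forward models, which we do not. They prove convergence of the flow when the noise is high and the negative log likelihood is convex on a sublevel set of the initialization. Related particle methods have been analyzed under strong log-concavity or an assumed functional inequality \cite{Kuntz,Caprio}. Patch priors and diffusion priors have also been learned from corrupted data by EM \cite{Yu,Rozet}, and universal denoisers have been used in message passing with random matrices \cite{Ma}. When the tiles are not coupled, one could fit a prior to the measurements directly \cite{KW}. What we show is that the modular iteration does this by itself, with (a) one sampling step per fit, (b) no condition on the initialization, and (c) no assumption that the chain mixes on the whole image.

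Our proof uses the free energy view of EM \cite{NealHinton}, the optimality condition for mixture likelihoods \cite{Lindsay}, and the interpolation argument of Vempala and Wibisono \cite{VW}. The use of entropy dissipation up to boundary terms goes back to Holley \cite{Holley}.

\section{Training-Free GPnP Theory}
\label{sec:Theory}

Consider an image with $N$ pixels, divided into $M$ disjoint tiles of $q=k^2$ pixels each. We write $v_i\in\RR^q$ for tile $i$ of $v\in\RR^N$. Clean images take values in $[0,1]^N$.

\subsection{A Self-Fitted Patch Denoiser}

Fix a noise level $\sigma\le 1/2$ with $1/\sigma$ an integer, and let $\cC=\{0,\sigma,2\sigma,\dots,1\}^q$ be the set of quantized patches. Let $\cG$ be the convex set of probability vectors $G$ on $\cC$ with $G(c)\ge\sigma/|\cC|$ for all $c$. Each $G$ defines a density for noisy patches,
$$
f_G(w)=\sum_{c\in\cC}G(c)\,g_{\sigma^2}(w-c)\ ,
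$$
where $g_{\sigma^2}$ is the density of $N(0,\sigma^2I)$. Weights are stored to a relative precision $\eta$. That is, we fix a maximal subset $\cG_\eta\subset\cG$ whose members are more than $\eta$ apart in the distance $\max_c|\log G(c)-\log G'(c)|$.

Given an input image $v$, the denoiser solves the concave program
\begin{equation}
\label{eq:Fit}
\hat G\in\arg\max_{G\in\cG}\ \sum_{i=1}^M\log f_G(v_i)
\end{equation}
and rounds $\hat G$ to a model $G(v)\in\cG_\eta$ within distance $\eta$. Ties are broken by a fixed measurable rule. With $G=G(v)$, it returns
\begin{equation}
\label{eq:Denoise}
[\mbox{Denoise}(v;\sigma)]_i
=\frac{\sum_c c\,G(c)\,g_{\sigma^2}(v_i-c)}{\sum_c G(c)\,g_{\sigma^2}(v_i-c)}
=v_i+\sigma^2\nabla\log f_G(v_i)\ .
\end{equation}
So each tile is replaced by an average of similar patches, weighted by how often they seem to occur in the image. This is the empirical Bayes denoiser of \cite{KW,JiangZhang}, applied to tiles and given a small floor on the weights.

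\subsection{The Algorithm}

Let the data be $y=Ax+\sigma_yW$, with $\sigma_y>0$ and $W\sim N(0,I)$. Put $Q=A^tA/\sigma_y^2$ and $r=A^ty/\sigma_y^2$. The proximal map of the forward model is then $\bar F_1(v;\gamma)=(I+\gamma^2Q)^{-1}(v+\gamma^2r)$.

Figure~\ref{al:GPnP} shows the algorithm of \cite{BB} with denoiser strength $\alpha=1$, run at its final noise level. The starting image $X_0\in[0,1]^N$ is arbitrary. It may, for example, be the clipped result of an annealing phase. We write $G_t=G(X_t)$ for the model fitted to iterate $t$.

\begin{figure}[ht]
\centering
\framebox{\parbox{4.9in}{
\begin{algorithmic}
\Procedure{GPnP}{$X_0,\sigma,\beta,T$}
\For{$t=0$ to $T-1$}
\State $V\gets(1-\beta)X_t+\beta\,\mbox{Denoise}(X_t;\sigma)+\sqrt\beta\,\sigma\,\mbox{RandN}(0,I)$
\State $X_{t+1}\gets\bar F_1(V;\sqrt\beta\,\sigma)+\sqrt\beta\,\sigma\,\mbox{RandN}(0,I)$
\EndFor
\State \textbf{return} $\hat X=X_T$ clipped to $[0,1]^N$
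\EndProcedure
\end{algorithmic}}}
\caption{GPnP with the denoiser \eqref{eq:Denoise}. Only the image is carried from one iteration to the next.}
\label{al:GPnP}
\end{figure}

\subsection{Convergence from Any Starting Image}

For $G\in\cG$, let $p_G(y)$ and $p_G(\cdot|y)$ be the marginal likelihood and the posterior under the prior $\prod_if_G(x_i)$. Two numbers describe the forward model. The first is any $\Lambda\ge1$ such that
\begin{equation}
\label{eq:Lambda}
\max_s\sum_{s'}|Q_{ss'}|\le\Lambda\qquad\mbox{and}\qquad\|r\|\le\Lambda\sqrt N\ .
\end{equation}
The second is the coupling between tiles,
$$
\Gamma=\frac1N\sum_{s,s'\ \mathrm{in\ different\ tiles}}|Q_{ss'}|\ .
$$
Subsampling has $\Gamma=0$, and a blur of fixed width has $\Gamma=O(1/k)$. The following theorem, like those after it, is proved in the appendix.

\begin{thm}
\label{th:Main}
There is an absolute constant $C_0$ with the following property. Suppose that \eqref{eq:Lambda} holds, that $\sigma\le1/(2\Lambda)$, and that
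\begin{equation}
\label{eq:Parameters}
0<\beta\le\sigma^{C_0q}\ ,\qquad\eta=\beta^2\ ,\qquad T\ge\beta^{-2}\ ,\qquad M\ge\beta^{-3}\ .
\end{equation}
Then for every starting image,
\begin{equation}
\label{eq:Main}
\E\,\KL\big(\law(X_T|G_T)\,\big\|\,p_{G_T}(\cdot|y)\big)
+\E\Big[\max_{G\in\cG}\log p_G(y)-\log p_{G_T}(y)\Big]
\le(4\Gamma+C_0\Lambda\sigma)\,N\ ,
\end{equation}
where the expectation is over the randomness of the algorithm.
\end{thm}

Both terms on the left are non-negative. The first says that the last iterate is nearly a posterior sample for the prior fitted to it. The second says that this prior explains the data nearly as well as any member of $\cG$. Nothing is assumed about the image that produced $y$.

To see why a wrong prior cannot sustain itself, suppose that each tile has its own measurements $y_i$. The fit \eqref{eq:Fit} ensures that, for every competitor $G^*$, the ratio $f_{G^*}/f_{\hat G}$ has average at most one over the current tiles. If the tiles are posterior samples under $\hat G$, then the expected ratio on tile $i$ is exactly $p_{G^*}(y_i)/p_{\hat G}(y_i)$. So the optimality condition that the denoiser enforces on its input becomes the optimality condition for the data. This step needs samples, so the injected noise is essential to the argument.

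\section{Sampling from the True Posterior}
\label{sec:True}

In this section, the image has $n\times n$ pixels, and $n$ and $k$ are powers of two. We write $W_1$ for the Wasserstein distance with Euclidean cost. The data $y$ include the locations of the measurements.

\subsection{Subsampling}

Suppose that each pixel is observed independently with probability $p>0$, in Gaussian noise of variance $\sigma_y^2$. For a true image $x^\star$, let $P^\star=\frac1M\sum_i\delta_{x_i^\star}$ be the histogram of its clean tiles. An oracle that knew this histogram would sample tile $i$ from $P^\star(\cdot|y_i)$, the posterior given the data in that tile.

\begin{thm}
\label{th:Subsampling}
Fix $p\in(0,1]$ and $\sigma_y>0$.

(a) For every $k$ and $\epsilon>0$, the following holds for all small enough $\sigma$, all parameters satisfying \eqref{eq:Parameters}, and all large enough $M$. For every $x^\star\in[0,1]^N$ and every starting image,
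$$
\frac1M\sum_{i=1}^M\E\,W_1\big(\law(\hat X_i|y),\,P^\star(\cdot|y_i)\big)\le\epsilon\ .
$$

(b) There is a choice of $(k,\sigma,\beta,T)$, depending only on $n$, $p$, and $\sigma_y$, with the following property. Let the true image be cut from any stationary random field $X^\star$ on $\ZZ^2$ with values in $[0,1]$. Let $\phi$ be any Lipschitz function of finitely many pixels, and let $\phi_s$ be its translate to pixel $s$. Then
$$
\lim_{n\to\infty}\frac1{n^2}\sum_s\E\Big|\,\E[\phi_s(\hat X)|y]-\E[\phi_s(X^\star)|y]\,\Big|^2=0\ ,
$$
where the sum is over the translates that lie in the image.
\end{thm}

In part (b), $\E[\phi_s(X^\star)|y]$ uses the true law of the field and all of the data. The field need not be Markov, mixing, or ergodic. Taking $\phi_s(x)=x_s$ and $\phi_s(x)=x_s^2$ shows that repeated runs of GPnP recover the Bayes mean and standard deviation maps. These are the two summaries displayed in \cite{BB}.

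\subsection{Deblurring}

Now let $a$ be a finitely supported kernel. At each pixel $s$ where the kernel fits in the image, we observe $(a*X^\star)_s+\sigma_yW_s$ independently with probability $p>0$. The tiles are now coupled, and $\log p_G(y)$ need not be concave in $G$.

\begin{thm}
\label{th:Deblurring}
Suppose that the Fourier transform of $a$ has no zeros, and let $X^\star$ be any stationary field with values in $[0,1]$. Let $k\to\infty$ and $\sigma\to0$ along any sequence of parameters satisfying \eqref{eq:Parameters}. Then the law of $(\hat X,y)$, recentered at a uniformly random pixel, converges weakly on every finite window to the law of $(X^\star,y)$.
\end{thm}

So no fixed local statistic of the image and the data can, on average, tell the sample from the true image. This is weaker than Theorem~\ref{th:Subsampling}(b), because it does not describe the spread of repeated samples for one fixed $y$.

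\subsection{Scope of the Results}

The denoiser \eqref{eq:Denoise} is an idealized relative of BM3D. Its tiles do not overlap, and we prove nothing about BM3D itself. For parallel-beam tomography of a volume, Theorem~\ref{th:Main} applies with slices as tiles and $\Gamma=0$. For a single sparse-view slice, $\Gamma$ is not small and the bound is not useful.

The required image size and iteration count are polynomial in $1/\sigma$ but exponential in $q$, so they are not practical prescriptions. For $p<1$, an exponential image size is unavoidable in Theorem~\ref{th:Subsampling}(a). To see this, draw all tiles independently and uniformly from the binary patterns of even weight, or all from those of odd weight. The data have the same law in both cases unless some tile is fully observed, while the two oracle posteriors are at distance at least one. So every method has error at least $(1-Mp^q)/2$ on some image.

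\section{Conclusion}

We have shown that GPnP can sample from the posterior of a prior that it is never given. A denoiser that fits only its own input, together with the usual proximal map and injected noise, solves the maximum likelihood problem for the measurements and samples from the resulting posterior. For sparse interpolation, this gives the correct local posterior for every stationary image model. It remains open whether the same holds for overlapping patches and for forward models of long range.

\appendix

\section{Proofs}

Until the end of the proof of Theorem~\ref{th:Main}, $C$ denotes an absolute constant and $K$ denotes a number of the form $\sigma^{-Cq}$. Both may increase from line to line, and $C_0$ is chosen last. Note that $q$, $\Lambda$, and $|\cC|$ are at most $K$.

For $G,G^*\in\cG$, the ratio $f_{G^*}/f_G$ is at most $|\cC|/\sigma\le K$. The weighted average in \eqref{eq:Denoise} lies in $[0,1]^q$, and for fixed $G$ its Jacobian is $\sigma^{-2}$ times a covariance on $[0,1]^q$. Hence $f_{G^*}/f_G$ and $\nabla\log f_G$ are $K$-Lipschitz. Dividing the range of the log weights into cells of side $\eta=\beta^2$ gives $\log|\cG_\eta|\le K\log(1/\beta)$, and so by \eqref{eq:Parameters},
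\begin{equation}
\label{eq:Net}
\log|\cG_\eta|\le K\beta^2M\ .
\end{equation}

Let $u(v)=\frac12v^tQv-r^tv$ and $\nu_G=p_G(\cdot|y)$. Let $F(G)=-\log\int e^{-u(v)}\prod_if_G(v_i)\,dv$, which equals $-\log p_G(y)$ up to a term that does not depend on $G$. With $h$ denoting differential entropy, the free energy of a law $\rho$ is
$$
\Phi_G(\rho)=\E_\rho\Big[u(v)-\sum_i\log f_G(v_i)\Big]-h(\rho)=\KL(\rho\|\nu_G)+F(G)\ .
$$
We write $\cI(\rho\|\nu)=\E_\rho\|\nabla\log(\rho/\nu)\|^2$, and $\xi(v)$ for the distance from $v$ to $[0,1]^N$.

We begin with two lemmas. The first uses two standard facts. A density proportional to $e^{-U}$, with $U$ 1-strongly convex, satisfies $\KL\le\frac12\cI$ \cite{BakryEmery}. Multiplying the density by a positive function whose supremum is at most $B$ times its infimum multiplies this constant by at most $B$ \cite{HolleyStroock}.

\begin{lemma}
\label{lem:LSI}
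Let $\lambda\propto f_G\,e^{-U}$ on $\RR^q$, where $G\in\cG$ and $U$ is convex. Then $\KL(\rho\|\lambda)\le K\,\cI(\rho\|\lambda)$ for all $\rho$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:LSI}]
For real $x$, let $S(x)=\sum_{j=0}^{1/\sigma}e^{-(x-j\sigma)^2/2\sigma^2}$ and $D(x)=\mathrm{dist}(x,[0,1])^2/2\sigma^2$. Then $e^{-1/8}\le Se^{D}\le4$. Let $\psi$ be a $C^1$ function that is constant outside $[-\frac12,\frac32]$, with $\psi''=1$ on $(0,1)$ and $\psi''=-1$ on the two remaining half intervals. Its oscillation is $1/4$, and $D+\psi$ is 1-strongly convex.

The ratio of $f_G(w)$ to $\prod_sS(w_s)$ varies by a factor of at most $|\cC|/\sigma$. So the ratio of $\lambda$ to $\exp\{-U(w)-\sum_s(D+\psi)(w_s)\}$ varies by a factor of at most $6^q|\cC|/\sigma\le K$. The two facts above complete the proof.
\end{proof}

The second lemma says that a law that is nearly stationary, and that nearly satisfies the denoiser's optimality condition, is nearly a global minimizer of the free energy.

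\begin{lemma}
\label{lem:Global}
Let $G,G^*\in\cG$ and $R=f_{G^*}/f_G$. Let $\rho$ be a smooth positive density on $\RR^N$ with finite second moment and entropy, and let $\cI=\cI(\rho\|\nu_G)$. Then
$$
\Phi_G(\rho)-F(G^*)\le K\big(\cI+\sqrt{M\cI}\big)+\E_\rho\sum_i\big(R(v_i)-1\big)
+4\Gamma N+C\Lambda\sigma\Big(N+\frac{\E_\rho\xi^2}{\sigma^2}\Big)\ .
$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:Global}]
Let $J$ be the matrix $Q$ with its diagonal tile blocks $Q_{ii}$ set to zero. Then $\|J\|\le\Lambda$, and $u(v)=\sum_iu_i(v_i)+\frac12v^tJv$, where $u_i(w)=\frac12w^tQ_{ii}w-r_i^tw$. For $H\in\cG$ and $\theta\in\RR^q$, define the density
$$
\lambda_i^{H,\theta}(w)=\frac{f_H(w)\,e^{-u_i(w)-\theta^tw}}{Z_i(H,\theta)}\ ,
$$
and let $F^0(H)=-\sum_i\log Z_i(H,0)$. The vector $\theta_i=(Jv)_i$ depends only on the other tiles $v_{-i}$, and the conditional law of $v_i$ under $\nu_G$ is $\lambda_i^{G,\theta_i}$.

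\emph{Step 1: the cost of coupling.}
The density $\lambda_i^{H,\theta}$ is a mixture over $c\in\cC$ of Gaussians with means
$$
c+(\sigma^{-2}I+Q_{ii})^{-1}(r_i-\theta-Q_{ii}c)\ .
$$
Its mean is $-\nabla_\theta\log Z_i(H,\theta)$. Integrating along the segment from $0$ to $\theta_i$ gives, for every $H$,
\begin{equation}
\label{eq:Delta}
\Big|\log\frac{Z_i(H,\theta_i)}{Z_i(H,0)}\Big|
\le\delta_i:=\|\theta_i\|_1+\sigma^2\|\theta_i\|\big(\|r_i\|+\|\theta_i\|+\Lambda\sqrt q\big)\ .
\end{equation}
Writing $v$ as a point of the cube plus a vector of norm $\xi$, we have
$$
\|Jv\|_1\le\Gamma N+\Lambda\sqrt N\xi\ ,\quad
\|Jv\|\le\Lambda(\sqrt N+\xi)\ ,\quad
|v^tJv|\le\Gamma N+\Lambda(2\sqrt N\xi+\xi^2)\ .
$$
By Cauchy--Schwarz and $\Lambda\sigma\le1/2$, both $\sum_i\delta_i$ and $|v^tJv|$ are therefore at most
$$
\Delta(v):=\Gamma N+C\Lambda\sigma\big(N+\xi(v)^2/\sigma^2\big)\ .
$$

\emph{Step 2: the sampling error.}
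Applying Lemma~\ref{lem:LSI} to each conditional law gives
$$
\kappa:=\sum_i\E_\rho\,\KL\big(\rho(\cdot|v_{-i})\,\big\|\,\lambda_i^{G,\theta_i}\big)\le K\cI\ .
$$
Let $\lambda=\prod_i\lambda_i^{G,0}$. By the chain rule and the convexity of relative entropy, followed by \eqref{eq:Delta},
$$
\KL(\rho\|\lambda)\le\sum_i\E_\rho\,\KL\big(\rho(\cdot|v_{-i})\,\big\|\,\lambda_i^{G,0}\big)
\le\kappa+\E_\rho\Big[\sum_i\delta_i-v^tJv\Big]\ .
$$
We also have the identity
\begin{equation}
\label{eq:Split}
\Phi_G(\rho)=\KL(\rho\|\lambda)+F^0(G)+\tfrac12\E_\rho[v^tJv]\ .
\end{equation}
Hence $\Phi_G(\rho)\le F^0(G)+\kappa+\frac32\E_\rho\Delta$.

\emph{Step 3: the error in the prior.}
Notice that $\int R\,d\lambda_i^{G,\theta}=Z_i(G^*,\theta)/Z_i(G,\theta)$. Using \eqref{eq:Delta} and $\log x\le x-1$, and then Pinsker's inequality with $0\le R\le K$, we get
\begin{align*}
F^0(G)-F^0(G^*)
&\le\E_\rho\sum_i\Big(\int R\,d\lambda_i^{G,\theta_i}-1\Big)+2\,\E_\rho\Delta\\
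&\le\E_\rho\sum_i\big(R(v_i)-1\big)+K\sqrt{M\kappa}+2\,\E_\rho\Delta\ .
\end{align*}

\emph{Step 4: restoring the coupling.}
Applying \eqref{eq:Split} to $G^*$ and the law $\nu_{G^*}$ gives $F^0(G^*)\le F(G^*)+\frac12\E_{\nu_{G^*}}\Delta$. The law $\nu_{G^*}$ is a mixture of Gaussians with covariance at most $\sigma^2I$ and with means within $2\sigma^2\Lambda\sqrt N\le\sigma\sqrt N$ of the cube. So $\E_{\nu_{G^*}}\xi^2\le2\sigma^2N$. Adding the bounds of Steps 2, 3, and 4 proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:Main}]
Let $G^*$ minimize $F$ on $\cG$, and let $\Psi_t=\E\,\Phi_{G_t}(\law(X_t|G_t))$ for $t\ge1$. The left side of \eqref{eq:Main} is $\Psi_T-F(G^*)$.

Put $\tau=\beta\sigma^2$, $P=(I+\tau Q)^{-1}$, and $\Sigma=(I+P^2)/2$. Then $\frac12I\preceq\Sigma\preceq I$ and $\|\Sigma-P\|\le\beta$. By \eqref{eq:Denoise}, the law of $X_{t+1}$ given $X_t$ is Gaussian with covariance $2\tau\Sigma$ and mean $X_t+\tau b_t$, where $b_t=P\,\nabla\log\nu_{G_t}(X_t)$. So we may take $X_{t+1}=V_\tau$, where
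$$
V_s=X_t+s\,b_t+(2\Sigma)^{1/2}B_s\ ,\qquad0\le s\le\tau\ ,
$$
and $B$ is an independent Brownian motion.

\emph{Step 1: moments.}
Let $z=(1-\beta)X_t+\beta\,\mbox{Denoise}(X_t;\sigma)$. Since $\xi$ is convex and the denoiser maps into the cube, $\xi(z)\le(1-\beta)\xi(X_t)$. Also $X_t+\tau b_t=z+\tau P(r-Qz)$, so
$$
\xi(X_t+\tau b_t)\le(1+\tau\Lambda)\,\xi(z)+2\tau\Lambda\sqrt N
\le(1-\beta/2)\,\xi(X_t)+\beta\sigma\sqrt N\ .
$$
The gradient of $\xi^2$ is 2-Lipschitz, so the noise adds at most $2\tau N$ to $\E\xi^2$. It follows that
$$
\E\xi(X_{t+1})^2\le(1-\beta/2)\,\E\xi(X_t)^2+4\beta\sigma^2N\ .
$$
By induction $\E\xi(X_t)^2\le8\sigma^2N$, and by convexity $\E\xi(V_s)^2\le10\sigma^2N$. Consequently,
\begin{equation}
\label{eq:Moments}
\E\|\nabla\log\nu_{G_t}(X_t)\|^2\le KM\qquad\mbox{and}\qquad\E\|V_s-X_t\|^2\le K\beta M\ .
\end{equation}

\emph{Step 2: one move with the model fixed.}
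Condition on $G_t=G$. Let $\rho_s$ be the conditional density of $V_s$, and let $w_s=\nabla\log(\rho_s/\nu_G)(V_s)$. As in \cite{VW}, for $s>0$ we have $\partial_s\rho_s=\nabla\cdot(\Sigma\nabla\rho_s-\rho_s\,\E[b_t|V_s=\cdot\,])$. Integration by parts gives
\begin{align*}
\frac{d}{ds}\Phi_G(\rho_s)
&=-\E[w_s^t\Sigma w_s]+\E\big[w_s^t\big(b_t-\Sigma\nabla\log\nu_G(V_s)\big)\big]\\
&\le-\tfrac14\,\cI(\rho_s\|\nu_G)+\E\big\|b_t-\Sigma\nabla\log\nu_G(V_s)\big\|^2\ .
\end{align*}
Now average over $G_t$. Put $\Psi_t(s)=\E\,\Phi_{G_t}(\rho_s)$ and $\iota(s)=\E\,\cI(\rho_s\|\nu_{G_t})/M$. Since $\nabla\log\nu_G$ is $K$-Lipschitz and $\|\Sigma-P\|\le\beta$, the bounds \eqref{eq:Moments} give
\begin{equation}
\label{eq:Dissipation}
\Psi_t'(s)/M\le-\iota(s)/4+K\beta\ .
\end{equation}
Moreover, $\limsup_{s\downarrow0}\Psi_t(s)\le\Psi_t$. Indeed, for fixed $G$ and small $s$, the map $x\mapsto x+sP\nabla\log\nu_G(x)$ is a diffeomorphism whose Jacobian tends uniformly to $I$, and adding independent noise does not decrease entropy.

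\emph{Step 3: refitting the model.}
We have $h(X_{t+1}|G_{t+1})\ge h(X_{t+1})-\log|\cG_\eta|\ge h(X_{t+1}|G_t)-\log|\cG_\eta|$. By \eqref{eq:Fit}, the log likelihood of $X_{t+1}$ under $G_{t+1}$ is at least its log likelihood under $G_t$, minus $M\eta$. So by \eqref{eq:Net},
\begin{equation}
\label{eq:Refit}
\Psi_{t+1}\le\Psi_t(\tau)+K\beta^2M\ .
\end{equation}

\emph{Step 4: convergence.}
Differentiating \eqref{eq:Fit} along the segment from $\hat G$ to $G^*$ shows that $f_{G^*}/f_{\hat G}$ has average at most one over the tiles of $X_t$. After rounding, $R=f_{G^*}/f_{G_t}$ has average at most $e^\eta$. Since $R$ is $K$-Lipschitz, \eqref{eq:Moments} gives $\E\sum_i(R([V_s]_i)-1)\le K\sqrt\beta\,M$.

We apply Lemma~\ref{lem:Global} to each $\rho_s$ and average over $G_t$. For a suitable absolute constant $C_1$, this gives
$$
\varphi(s):=\frac{\Psi_t(s)-F(G^*)-(4\Gamma+C_1\Lambda\sigma)N}{M}
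\le K\big(\iota+\sqrt\iota+\sqrt\beta\big)\ .
$$
For large $C_0$ we have $K\sqrt\beta\le\sigma/2$. If $\varphi\ge\sigma$, it follows that $\iota\ge\min\{\varphi/4K,\ \varphi^2/16K^2\}\ge\sigma\varphi/16K^2$. So after increasing $K$, we have $\iota\ge(\varphi-\sigma)_+/K$ in all cases.

Let $\varphi_t$ be defined like $\varphi(s)$, with $\Psi_t$ in place of $\Psi_t(s)$. Then \eqref{eq:Dissipation}, Gronwall's inequality, and \eqref{eq:Refit} give
$$
(\varphi_{t+1}-\sigma)_+\le e^{-\beta/K}(\varphi_t-\sigma)_++K\beta^2\ .
$$
To start the recursion, note that $h(X_1)\ge\frac N2\log(2\pi e\tau)$ and that $F(G^*)\ge-\|r\|\sqrt N-\sigma^2\|r\|^2/2$. Together with Step 1 and \eqref{eq:Net}, these give $\varphi_1\le K\log(1/\beta)$. Hence for $T\ge\beta^{-2}$,
$$
\varphi_T\le\sigma+Ke^{-1/(2K\beta)}\log(1/\beta)+K\beta\ ,
$$
which is at most $2\sigma$ when $C_0$ is large. Since $M\le N$ and $\Lambda\ge1$, this proves \eqref{eq:Main}.
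\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:Subsampling}]
(a) Now let $C$ denote constants that depend only on $k$, $p$, and $\sigma_y$. Terms $o(1)$ tend to zero as $M\to\infty$, uniformly in $x^\star$. Here $\Gamma=0$, and \eqref{eq:Lambda} holds with $\Lambda=C$ outside an event of probability $o(1)$.

Let $z$ denote the data of one tile and $\ell(z|w)$ its likelihood. For a law $\mu$ on tiles, let $\mu(z)=\int\ell(z|w)\,\mu(dw)$, and let $\mu(\cdot|z)$ be the posterior. Let $\mathcal P$ be the set of laws on $[0,1]^q$, which is compact under $W_1$. Put $L(z)=e^{C(1+\|z\|)}$. The variables $L(y_i)$ have uniformly bounded second moments.

On the cube, the function $\ell(z|\cdot)/\ell(z|0)$, its reciprocal, and its gradient are all bounded by $L(z)$. So after increasing $C$, we have for $\mu,\mu'\in\mathcal P$ that
\begin{equation}
\label{eq:Lipschitz}
|\log\mu(z)-\log\mu'(z)|+W_1\big(\mu(\cdot|z),\mu'(\cdot|z)\big)\le L(z)\,W_1(\mu,\mu')\ .
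\end{equation}
Under the prior $f_G$, the patch $c$ is observed with noise variance $\sigma_y^2+\sigma^2$. This changes its log likelihood by at most $C\sigma^2(1+\|z\|^2)$. Given $c$ and $z$, the tile is Gaussian, with covariance at most $\sigma^2I$ and mean within $C\sigma^2(1+\|z\|)$ of $c$. Hence
\begin{equation}
\label{eq:Blur}
|\log p_G(z)-\log G(z)|+W_1\big(p_G(\cdot|z),G(\cdot|z)\big)\le\sigma L(z)\ .
\end{equation}

Let $\mathcal D(\mu,\mu')$ be the relative entropy between the laws of $z$ under $\mu$ and $\mu'$. It is bounded and lower semicontinuous on $\mathcal P^2$. It vanishes only if $\mu=\mu'$, because a tile is fully observed with positive probability and Gaussian convolution is injective. So for every $\delta>0$,
$$
\omega(\delta):=\inf\{\mathcal D(\mu,\mu'):W_1(\mu,\mu')\ge\delta\}>0\ .
$$

For fixed $\mu$, the average $\frac1M\sum_i\log(P^\star(y_i)/\mu(y_i))$ has mean $\mathcal D(P^\star,\mu)$ and variance at most $C/M$. By \eqref{eq:Lipschitz} and a finite net of $\mathcal P$, the expected supremum over $\mu$ of its deviation from this mean is $o(1)$.

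Quantizing $P^\star$ and mixing it with the uniform law on $\cC$ gives a member of $\cG$ within distance $2\sigma\sqrt q$ of $P^\star$. Comparing $G_T$ with this member in \eqref{eq:Main}, and using \eqref{eq:Lipschitz} and \eqref{eq:Blur}, we obtain $\E\,\mathcal D(P^\star,G_T)\le C\sigma+o(1)$. Therefore
\begin{equation}
\label{eq:PriorClose}
\E\,W_1(P^\star,G_T)^2\le\delta^2+\frac{C\sigma+o(1)}{\omega(\delta)}\ .
\end{equation}

The posterior $p_{G_T}(\cdot|y)$ is a product over tiles, so the first term of \eqref{eq:Main} bounds the sum of the relative entropies of the tile marginals. Clipping is 1-Lipschitz and fixes the cube. So Pinsker's inequality and \eqref{eq:Blur} give
$$
\frac1M\sum_i\E\,W_1\big(\law(\hat X_i|y,G_T),\,G_T(\cdot|y_i)\big)\le C\sqrt\sigma+o(1)\ .
$$
By \eqref{eq:Lipschitz} and Cauchy--Schwarz, replacing $G_T(\cdot|y_i)$ with $P^\star(\cdot|y_i)$ costs at most $C$ times the square root of \eqref{eq:PriorClose}. The conditioning on $G_T$ can then be removed by the convexity of $W_1$. Choosing $\delta$, then $\sigma$, and then $M$ proves (a).

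(b) Take $\epsilon=1/k$ in (a), and let $k\to\infty$ slowly enough with $n$ that the conditions of (a) hold. This choice does not depend on the field.

Let $e_d$ be the minimum mean squared error for estimating $\phi_s(X^\star)$ from the data within distance $d$ of $s$. By stationarity it does not depend on $s$. By martingale convergence, $e_d$ decreases to $e_\infty$, the minimum error given data on all of $\ZZ^2$. Fix $d$ larger than the radius of $\phi$, and call $s$ interior if its $d$-neighborhood lies in one tile. The fraction of interior pixels tends to one.

Fix $X^\star=x^\star$ and an interior position within the tile. Consider all estimators that apply the same function to the data of each tile. Among these, the posterior mean under $P^\star$ minimizes the squared error averaged over the tiles and the data. In particular, it is at least as good as the rule that defines $e_d$. So after averaging over $X^\star$, its error is at most $e_d$.

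Since $\phi$ is bounded and Lipschitz, part (a) shows that $\E[\phi_s(\hat X)|y]$ has average error at most $e_d+o(1)$. This estimator is a function of $y$, so by orthogonality,
$$
\E\big|\E[\phi_s(\hat X)|y]-\E[\phi_s(X^\star)|y]\big|^2
\le\E\big|\E[\phi_s(\hat X)|y]-\phi_s(X^\star)\big|^2-e_\infty\ .
$$
Thus the upper limit in (b) is at most $e_d-e_\infty$. Letting $d\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:Deblurring}]
Here $C$ depends only on $a$ and $\sigma_y$, and $p(y)$ denotes the true density of the data. We have $\Gamma\le C/k$. Condition \eqref{eq:Lambda} holds with $\Lambda=C$ on an event $\Omega$ that is determined by $y$ and whose probability tends to one.

\emph{Step 1: some model fits the data.}
Let $I_k$ be the mutual information between $X^\star$ and the measurements that involve only one given $k\times k$ square. Measurements are independent given $X^\star$, and each carries at most $C$ nats. So $I_{2k}\le4I_k+Ck$, which implies that $I_k/k^2$ converges.

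Let $G^*$ be the true law of a quantized tile, mixed with weight $\sigma$ with the uniform law on $\cC$. For any law $\rho$,
$$
-\log p_{G^*}(y)\le\KL\big(\rho\,\|\,f_{G^*}^{\otimes M}\big)-\E_\rho\log p(y|v)\ .
$$
We choose $\rho$ as follows. Draw each tile independently from its true posterior given the measurements that involve only that tile, quantize it, and add $N(0,\sigma^2I)$ noise. By data processing, the first term has expectation at most $M(I_k+2\sigma)$.

Before quantization, each tile and its own measurements have the true joint law. The expected number of other measurements is at most $CN/k$. So the second term has expectation at most $-\E\log p(y|X^\star)+C(\sigma+1/k)N$. Since $-\E\log p(y)=I_n-\E\log p(y|X^\star)$, we obtain
\begin{equation}
\label{eq:Universal}
\KL(p\,\|\,p_{G^*})\le N\Big(\frac{I_k}{k^2}-\frac{I_n}{n^2}+C\sigma+\frac Ck\Big)=o(N)\ .
\end{equation}

\emph{Step 2: the data look like a measurement of the sample.}
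Let $m$ be the average of $f_G^{\otimes M}$ over $G\in\cG_\eta$, and let $\Pi$ be the law of $(X_T,y)$ given $\Omega$. Since $m\ge f_{G_T}^{\otimes M}/|\cG_\eta|$ and conditioning on $G_T$ does not increase entropy, Theorem~\ref{th:Main} and \eqref{eq:Net} give
$$
\KL\big(\Pi\,\|\,m(v)\,p(y|v)\big)
\le\E\Big[\log\frac{p(y)}{p_{G^*}(y)}\,\Big|\,\Omega\Big]+o(N)=o(N)\ .
$$
The last step uses \eqref{eq:Universal} and the fact that the negative part of a log likelihood ratio has expectation at most one.

Under $p(y|v)$, the measurements are independent. So by the chain rule, the left side bounds the sum, over any disjoint windows $S$, of
$$
\E\,\KL\big(\Pi(y_S|v)\,\|\,p(y_S|v)\big)\ .
$$
Hence this quantity tends to zero on average over the translates of any fixed window.

\emph{Step 3: identifying the limit.}
Since $\E[\xi(X_T)^2|\Omega]\le8\sigma^2N$, the recentered laws under $\Pi$ are tight, and they have the same limit points as those of $(\hat X,y)$. Let $(V,Y)$ have one of these limiting laws. Then $V$ takes values in $[0,1]$, and $Y$ has the law of the true data. By Step 2 and Pinsker's inequality, $Y$ is also obtained from $V$ by the forward model.

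Every finite window is fully observed with positive probability, and Gaussian convolution is injective. So $a*V$ and $a*X^\star$ have the same law. By Wiener's lemma, $a$ has an absolutely summable convolution inverse, so the bounded fields $V$ and $X^\star$ have the same law. Hence $(V,Y)$ has the law of $(X^\star,y)$.
\end{proof}

\end{document}
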